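# Embedding parametric models in Dirichlet process mixtures of themselves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian test of normality of Tokdar and Martin rests on writing a normal density as a mixture of narrower normals. They asked which other models allow this, and suggested the infinitely divisible location-scale families. We give a necessary and sufficient condition for absolutely continuous mixing measures. It covers every density on the line, and every multivariate density that has bounded support or is locally bounded away from zero. Apart from semicontinuity and the shape of the support, all that matters is whether some random contraction keeps the tails from rising. Infinite divisibility is neither necessary nor sufficient. For exponential families satisfying a tameness assumption, the condition is that the sufficient statistic be almost surely an extreme point of its convex support. The location-scale tests we construct have predictive matching and are consistent under the null. For positive continuous densities satisfying a polynomial decay condition, the normal included, they can be made to reject at the optimal exponential rate under every alternative that charges no hyperplane.

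## 1 Introduction

A Bayesian test of fit needs an alternative, and its verdict depends on how that alternative is chosen. Berger and Guglielmi (2001) put forward two principles. *Embedding* asks that each null distribution be the mean of a nonparametric prior attached to it. *Predictive matching* asks that the Bayes factor equal one at the smallest sample size that gives a proper posterior.

Building on Griffin (2010), Tokdar and Martin (2021) met both requirements for the normal model with a Dirichlet process mixture. Their alternative has a direct meaning: the population consists of subpopulations, each of which follows the null model with a smaller spread. Other models can be embedded through a probability integral transform (Verdinelli and Wasserman, 1998; Robert and Rousseau, 2002), but this meaning is then lost. Tokdar and Martin end by asking which models admit their construction. Since it uses Gaussian convolution, they point to infinite divisibility.

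For a location-scale model, the question is whether a given law solves $X\overset{d}{=}U+VX$ for some random contraction $(U,V)$ independent of $X$. Such laws are called perpetuities (Vervaat, 1979). Their theory usually starts from $(U,V)$, whereas our problem starts from $X$. The standard examples are the self-decomposable laws, for which $V$ may be any constant in $(0,1)$; see Jurek (1999).

Embedding is also a strong failure of mixture identifiability, since a point mass must be confounded with a diffuse mixing measure. Identifiability has been studied since Teicher (1960) and Barndorff-Nielsen (1965). Recently, Le et al. (2026) derived non-identifiability from differential equations satisfied by particular kernels, and Nguyen and Nguyen (2026) studied restrictions that restore it for normal mixtures. We know of no earlier characterization of the kernels that can be embedded.

Section 2 gives such a characterization. Theorem 1 reduces the embedding equation to a tail inequality that involves no shifts. Theorem 2 turns the inequality into explicit conditions. Theorem 3 exhibits a symmetric, unimodal, infinitely divisible density with all moments finite that is not a nontrivial mixture of its own location-scale transforms. Theorem 4 shows that every log-concave density is such a mixture. Theorem 5 gives a geometric criterion for tame exponential families.

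Section 3 studies the resulting location-scale tests. Earlier consistency results for composite nulls include McVinish et al. (2009) and, for strongly identifiable mixtures, Hairault et al. (2022). Under a decay condition on a positive continuous kernel, we find the exact exponent of the Bayes factor without assuming that the true distribution has a density or any moment. This covers the test of Tokdar and Martin, whose null consistency they examined by simulation. Section 4 gives examples, and the proofs are in the Appendix.

## 2 Null embedding beyond the normal model

### 2.1 Formalization of the embedding problem

Let $\mathbb G$ be the group of affine maps $g=(u,v):x\mapsto u+vx$ of $\mathbb R^p$ with $\det v>0$. Call $g$, or $v$, a *contraction* if the operator norm satisfies $\|v\|<1$.

Fix a distribution $F$ with density $f$. Throughout, $X\sim F$ is independent of all random maps. Write $F_g$ for the law of $gX$ and $f_g(y)=f(g^{-1}y)/\det v$ for its density. For a measure $\Psi$ on $\mathbb G$, put $\Psi f=\int f_g\,d\Psi(g)$. A law $\pi$ on matrices is treated as a law on maps with $u=0$, so that $\pi f$ is the density of $VX$.

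Let $\sum_j q_j\delta_{g_j}$ be the stick-breaking form of a Dirichlet process with fixed precision $\alpha>0$ and base measure $\Psi$. Given $\theta\in\mathbb G$, the two models are

$$
H_0:\ X_{1:n}\overset{\rm iid}{\sim}F_\theta,\qquad\quad H_1:\ X_{1:n}\overset{\rm iid}{\sim}\sum_{j\ge1}q_jF_{\theta g_j}.\tag{1}
$$

The random mixture has mean $F_\theta$ exactly when $\Psi f=f$ almost everywhere. A probability measure on contractions with this property will be called a *granulation* of $f$. It is *absolutely continuous* if it has a Lebesgue density in $(u,v)$.

### 2.2 A necessary and sufficient condition

Let $f_*(y)=\operatorname{ess\,liminf}_{z\to y}f(z)$. Then $f=f_*$ almost everywhere if and only if $f$ has a lower semicontinuous version, and $f_*$ is the largest such version. Call $f$ *regular* if $f=f_*$ almost everywhere and the open set $D=\{f_*>0\}$ is bounded, is $\mathbb R^p$, or is a half-line when $p=1$. For regular $f$ we always use the version $f_*$.

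**Theorem 1.** *Let $f$ be any density on $\mathbb R$, or a density on $\mathbb R^p$ that has bounded support or has $f_*>0$ everywhere. The following are equivalent.*

*(i) $f$ has an absolutely continuous granulation.*

*(ii) $f$ is regular, and some absolutely continuous probability measure $\pi$ on contraction matrices satisfies*

$$
\pi f\le f\quad\text{almost everywhere outside some ball.}\tag{T}
$$

*In that case, for each $\varepsilon>0$ the granulation can be chosen with $\|V\|\le\varepsilon$.*

Thus, once a random contraction keeps the tails from rising, the shifts needed for exact equality can always be found. The construction fills the region under $f$ with narrow copies of $f$, removing half of the remaining mass at each step. Filling arguments of this kind were used by Hayman and Lyons (1990) for Poisson kernels and by Connell and Muchnik (2007) for stationary measures. The difficulty here is that every copy has its own tails, and (T) may leave no room to shift them. We make room by stopping a product of random contractions at a suitable time.

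### 2.3 Understanding the condition through the tails

For regular $f$, compare the mass of a distant shell with the density closer in:

$$
C(\lambda)=\limsup_{|y|\to\infty}\frac{F\{z:\lambda|y|\le|z|\le2\lambda|y|\}}{|y|^pf(y)},\qquad \beta(f)=\limsup_{\lambda\to\infty}\frac{\log C(\lambda)}{\log\lambda}.
$$

Here $0/0=0$, and when $p=1$ only points $z$ with the sign of $y$ are counted. The Student density with $k$ degrees of freedom has $\beta=-k$, and the normal has $\beta=-\infty$.

**Theorem 2.** *Let $f$ be regular.*

*(a) If $\beta(f)<0$, then (T) holds.*

*(b) Suppose $p=1$ or $f$ is spherically symmetric. If $\beta(f)>0$, then (T) fails. If $|y|^pf(y)$ is eventually nonincreasing along rays, then (T) holds.*

Both outcomes occur at $\beta=0$ (Example 4.2). Infinite divisibility does not control these tail ratios, and it does not guarantee an embedding even if singular mixing measures and expansions are allowed.

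**Theorem 3.** *There is an infinitely divisible scale mixture of centered normals on $\mathbb R$, with all moments finite, that has the following property. If $(U,V)$ is independent of $X$, $V\ne0$ and $U+VX\overset d=X$, then $U=0$ and $|V|=1$ almost surely.*

### 2.4 Choice of the base measure

For testing we want a base measure with large support. Say that $f$ has *polynomial decay* if it is positive and continuous and, for some $C\ge1$ and $\delta>0$,

$$
f(z)\le C\,(|y|/|z|)^{p+\delta}f(y)\quad\text{whenever } |z|\ge C|y|\text{ and }|y|\ge C.\tag{P}
$$

When $p=1$ this is required only for $y,z$ of the same sign. Faster decay is allowed. Normal and Student densities qualify in every dimension, as do all positive log-concave densities on the line.

**Theorem 4.** *(a) Every log-concave density on $\mathbb R^p$ has a granulation in which $V$ is a multiple of the identity.*

*(b) Let $f$ have polynomial decay, and let $h$ be a lower semicontinuous density with $\inf h/f>0$. For every sufficiently small $\varepsilon$, we have $h=\Psi f$ almost everywhere for some probability measure $\Psi$ with a positive density on $\mathbb G_\varepsilon=\{(u,v)\in\mathbb G:\|v\|<\varepsilon\}$.*

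Taking $h=f$ in (b) gives a granulation with support containing $\mathbb G_\varepsilon$. Taking $f$ normal shows that logistic, Laplace and Student nulls can also be embedded exactly in Dirichlet process mixtures of normals.

### 2.5 Exponential families

Let $\nu$ be the law on $\mathbb R^d$ of the sufficient statistic under one member of a full, minimal exponential family. The other members have densities $e^{\langle\eta,t\rangle-\Lambda(\eta)}$ with respect to $\nu$. Embedding now asks for a probability measure $\Psi$ on $\{\Lambda<\infty\}$ with

$$
\int e^{\langle\eta,t\rangle-\Lambda(\eta)}\,d\Psi(\eta)=1\quad\text{for $\nu$-almost every }t.\tag{2}
$$

Let $S$ be the support of $\nu$. Call $\nu$ *tame* in either of two cases:

- $S$ has no accumulation point.
- $S$ is definable in an o-minimal structure on the real field, and $\nu$ is absolutely continuous with respect to Hausdorff measure of dimension $\dim S$.

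Every set described by finitely many polynomials, exponentials and logarithms is definable in this sense (Wilkie, 1996).

**Theorem 5.** *If (2) has an absolutely continuous solution, then $\nu$ is carried by the extreme points of the closed convex hull of $S$. For tame $\nu$ the converse holds.*

## 3 Predictive matching and Bayes factor consistency

Return to (1). Under both models, give $\theta=(u,v)$ the right Haar prior $d\theta=(\det v)^{-p}\,du\,dv$. Let $m_0$ and $m_1$ be the marginal likelihoods, and let $B_n=m_0/m_1$.

**Theorem 6.** *Let $f$ be any density. Suppose the support of $\Psi$ contains infinitely many maps with a common matrix $v$. Then $B_n$ is invariant under $\mathbb G$, and $B_{p+1}=1$ for affinely independent data. Under every $F_\theta$,*

$$
\mathsf P(B_n\le c\text{ for some }n\ge p+1)\le c\quad(0<c<1),\qquad B_n\to\infty\ \text{almost surely}.
$$

The hypothesis holds for every absolutely continuous $\Psi$, by Fubini's theorem, and for the granulations constructed in Theorems 1 and 4. The invariance and error bound are instances of known properties of Haar priors (Berger et al., 1998; Hendriksen et al., 2021). The last assertion adapts the singularity argument used for point nulls by Dass and Lee (2004).

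Under the alternative, the usual argument requires the truth to lie in the Kullback–Leibler support of the prior. We avoid this by using invariance to align one mixture component with the null distribution.

**Theorem 7.** *Let $f$ have polynomial decay, and let the support of $\Psi$ contain $\mathbb G_\varepsilon$ for some $\varepsilon>0$. Let the data be independent draws from any distribution $P$ that gives mass zero to every hyperplane. Then, almost surely,*

$$
-\frac1n\log B_n\longrightarrow K(P):=\inf_{\theta\in\mathbb G}\mathrm{KL}(P\,\|\,F_\theta)\in[0,\infty].
$$

*Moreover, $K(P)=0$ only if $P$ belongs to the null model. No sequence of nonnegative statistics with expectation at most one under every $F_\theta$ has a larger exponential growth rate than $1/B_n$.*

Theorems 6 and 7 do not use the embedding identity. Theorem 4(b) shows that their hypotheses can be met together with it.

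## 4 Case studies

**Example 4.1.** Consider the location-scale families generated by the uniform, beta, gamma, Weibull, lognormal, Pareto, extreme value, logistic, Student and skew-normal densities, with shape parameters held fixed. Each density is regular, and $|y|f(y)$ is eventually nonincreasing on both sides. Each therefore has an absolutely continuous granulation. The uniform law is not infinitely divisible.

**Example 4.2.** Let $f$ be positive, continuous and proportional to $1/(|y|\log^2|y|)$ for large $|y|$. Then $\beta=0$, and (T) holds by Theorem 2(b). Multiplying the tails by $2+\sin\log|y|$ leaves $\beta=0$ but destroys (T). Indeed, Fatou's lemma along $\log y=2k\pi-\pi/2$ would give $\mathsf E(2-\cos\log V)\le1$, which is impossible when $V$ has a density.

**Example 4.3.** For standard normal $f$, the base measure of Tokdar and Martin corresponds to the law of $(U,W^{1/2}O)$. Here $W$ is matrix beta, $U\mid W\sim\mathsf N(0,I-W)$, and $O$ is an independent uniform rotation. Its support contains all contractions. Their random mixture is rotation invariant in law, and our Haar prior induces their prior $(\det\Sigma)^{-(p+1)/2}d\mu\,d\Sigma$. So $B_n$ is their Bayes factor, and Theorems 6 and 7 apply to it for every $p$ and every fixed $\alpha$.

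**Example 4.4.** With all parameters free, the gamma, beta, Dirichlet, inverse Gaussian, Wishart and von Mises–Fisher families have sufficient statistics on strictly convex surfaces. They can all be embedded by Theorem 5. So can Ising models, whose statistics are vertices of a cube. The Poisson family and the binomial family with at least two trials fail the criterion. The Conway–Maxwell–Poisson family, with statistic $(x,\log x!)$, satisfies it.

## 5 Concluding remarks

Within the classes treated here, embedding depends on a tail inequality for location-scale models and on convex position for exponential families. No convolution identity is needed.

Absolute continuity is a real restriction in Theorem 1. A pair of independent Cauchy variables has granulations with scalar $V$. It violates (T), however, because a generic matrix moves the heavy mass near the axes into directions where the density is much smaller. We have not characterized singular granulations. For $p\ge2$, unbounded supports other than $\mathbb R^p$ are covered only in the log-concave case. We also do not know whether tameness can be dropped from Theorem 5.

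Our base measures come from an infinite recursion and need not have closed forms. Finding versions suited to efficient Bayes factor computation remains to be done.

## Appendix A: Proofs

We begin with three facts about smoothing.

First, the group convolution of two nonnegative locally integrable functions is lower semicontinuous, because truncation makes it an increasing limit of continuous functions. Thus the product of two independent absolutely continuous random maps, or matrices, has a lower semicontinuous density.

Second, for the same reason $\Psi f$ is lower semicontinuous when $\Psi$ is absolutely continuous. So is $\pi f$ away from the origin when $\pi$ is. For the version $f_*$, almost everywhere bounds $\Psi f\le f$ or $\pi f\le f$ on an open set therefore hold everywhere on it, the origin excepted in the second case.

Third, for a function $\gamma\ge0$ on matrices and $z\ne0$, the image of $\gamma(v)\,dv$ under $v\mapsto vz$ has density

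$$
K_\gamma(y,z)=|z|^{-p}\int_{\{v:\,vz=y\}}\gamma .
$$

The integral is over an affine subspace, and is an evaluation when $p=1$. For $y\neq0$ we have $\int\gamma(v)f_{(0,v)}(y)\,dv=\mathsf E K_\gamma(y,X)$. If $\gamma$ is continuous with compact support in the contractions, then

$$
K_\gamma(y,z)\le C_\gamma|y|^{-p}\,1\{|z|\ge|y|\}.\tag{3}
$$

**Lemma 8 (filling).** *Let $f$ vanish off an open set $D$, and let $b\ge0$ be a function. Suppose that for every compact $A\subset D$ there are a radius $R$ and a set $A'\subset D$, closed in $\mathbb R^p$, with the following property. For every $\eta>0$, some law $\pi$ on $\{\|v\|\le\eta\}$ satisfies, for all $x\in A$,*

$$
x+VX\in A'\ \text{almost surely},\qquad \pi f(y-x)\le b(y)\ \text{ for }|y|\ge R.\tag{4}
$$

*Let $h\ge0$ be integrable and lower semicontinuous, with $\{h>0\}=D$ and $h\ge(\int h)\,b$ outside some ball. Then for each $\varepsilon>0$ we have $h=\Psi f$ almost everywhere, where $\Psi=\sum_j\varphi_j(u)\,du\,\pi_j(dv)$. The $\varphi_j$ are nonnegative and continuous, and the $\pi_j$ are laws supplied by (4) with $\eta\le\varepsilon$.*

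*Proof.* Let $m=\int h$. By lower semicontinuity there is a continuous $\varphi$ with compact support $A\subset D$, such that $0\le\varphi\le3h/4$ and $\int\varphi=m/2$. Take $R$ and $A'$ from (4), and enlarge $R$ so that $h\ge mb$ on $\{|y|\ge R\}$.

The mixture with base measure $\varphi(u)\,du\,\pi(dv)$ has density $k(y)=\mathsf E\varphi(y-VX)$. This function is continuous, vanishes off $A'$, and tends uniformly to $\varphi$ as $\eta\to0$. On the compact set $A'\cap\{|y|\le R\}$, the function $h-\varphi$ has a positive lower bound, so $k<h$ there for small $\eta$. On $\{|y|\ge R\}$ we have $k\le mb/2\le h/2$.

Hence $h-k$ satisfies all the hypotheses on $h$, with mass $m/2$. Repeat the step indefinitely. The remainders tend to zero in $L^1$. ∎

**Lemma 9 (changing the shifts).** *Let $f$ be regular. Suppose that $f$ has an absolutely continuous granulation, or that (T) holds. Then for every $M\ge0$ there is an $R$ such that, for every $\eta\in(0,1)$, some absolutely continuous law $\pi'$ on $\{\|v\|\le\eta\}$ satisfies*

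$$
\pi'f(y-x)\le f(y)\qquad(|x|\le M,\ |y|\ge R).
$$

*Proof.* If $D$ is bounded, or $y$ lies on the empty side of a half-line, the left side vanishes for large $R$. So consider only large $y\in D$. There $f$ is bounded away from zero on each closed bounded shell.

In the first case let $\Psi$ be the granulation and $\Omega=\mathbb R^p$. In the second let $\Psi=\pi$, and let $\Omega$ be the exterior of a centered ball for which (T) holds. In this second case the shifts $u,w,U_n$ below are zero, and integrals over $u$ are omitted.

In both cases $\Psi f\le f$ on $\Omega$, and $g^{-1}\Omega\subset\Omega$ for $\Psi$-almost every $g$. These properties persist if $\Psi$ is replaced by the law of a product of two draws. So we may assume that its density $\psi$ is lower semicontinuous.

*Step 1: stopped products.* Let $G_n=(U_n,V_n)=g_1\cdots g_n$, with independent $g_i\sim\Psi$. For $y\in\Omega$, the sequence $f_{G_n}(y)$ is a nonnegative supermartingale. Hence, for every finite stopping time $\tau$,

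$$
\text{the density of }G_\tau X\text{ is at most }f\text{ on }\Omega.\tag{5}
$$

Clearly $\|V_n\|\to0$ almost surely. In the first case, apply (5) to the first time that $|U_n|>2r$, truncated at $N$, and let $N\to\infty$. This gives

$$
\mathsf P(\sup\nolimits_n|U_n|>2r)\,F\{|z|\le r\}\le F\{|z|>r\}.
$$

Thus $\sup_n|U_n|<\infty$ almost surely.

*Step 2: bounded shifts.* Choose continuous functions $0=\psi_0\le\psi_1\le\cdots\uparrow\psi$, with compact supports in $\{\psi>0\}$, such that $\psi_l\le(1-2^{-l})\psi$. Put $\gamma_i=\psi_i-\psi_{i-1}$ and $\varepsilon_l=2^{-l-1}/l$. We claim that there is an $R_l$ such that

$$
K_{\gamma_i(u,\cdot)}(y-x,z)\le K_{(\gamma_i+\varepsilon_l\psi)(u,\cdot)}(y-u,\,w+z)\tag{6}
$$

for all $u,z$, whenever $i\le l$, $|x|\le M$, $|w|\le l$ and $|y|\ge R_l$.

If the left side is nonzero, then $u$ is bounded and $|z|\ge|y|-M$. So there are matrices $A,B$, uniformly within $O(1/|y|)$ of the identity, with $A(y-x)=y-u$ and $B(w+z)=z$. The substitution $v'=AvB$ shows that the left side equals $K_{\tilde\gamma}(y-u,w+z)$, where

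$$
\tilde\gamma(v')=(\det A)^{1-p}(\det B)^{-p}\,\gamma_i(u,A^{-1}v'B^{-1}).
$$

As $|y|\to\infty$, $\tilde\gamma-\gamma_i(u,\cdot)$ tends to zero uniformly. The pairs $(u,v')$ at which $\tilde\gamma$ is nonzero eventually lie in a fixed compact subset of $\{\psi>0\}$, on which $\psi$ is bounded below. This proves (6). Take $R_l\uparrow\infty$, with $R_1>M+1$ large and $\{|y|\ge R_1\}\subset\Omega$.

*Step 3: the new law.* Let $\eta\ge s_1\ge s_2\ge\cdots>0$, to be chosen. Independently of $(G_n)$, draw an index $J$ and a map $(u,v)$ with joint density $\gamma_i(u,v)$. Put

$$
L_n=\max(J,\lceil|U_n|\rceil),\qquad\tau=\min\{n:\|V_n\|\le s_{L_n}\},\qquad L=L_\tau .
$$

By Step 1, $\tau$ is finite. Given $J$, the map $(u,v)$ is independent of $G_\tau$. So the law $\pi'$ of $vV_\tau$ is absolutely continuous, is carried by $\{\|v\|\le\eta\}$, and satisfies

$$
\pi'f(y-x)=\sum_i\mathsf E\Big[\int K_{\gamma_i(u,\cdot)}(y-x,V_\tau X)\,du\ \Big|\ J=i\Big].\tag{7}
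$$

Let $R_l\le|y|<R_{l+1}$. On the event $L\le l$, apply (6) with $w=U_\tau$. Then drop the restriction on $U_\tau$ and use (5) conditionally on $J$. In the second case only points with $|z|\ge|y|$ contribute, and these lie in $\Omega$. Since

$$
\sum_{i\le l}(\gamma_i+\varepsilon_l\psi)\le(1-2^{-l-1})\psi,
$$

this event contributes at most $(1-2^{-l-1})f(y)$ to (7).

By (3), the event $L=k$ contributes at most $c_kF\{|z|\ge1/s_k\}$, where $c_k$ depends only on $\gamma_1,\dots,\gamma_k$. Choose $s_k$ so small that this is at most

$$
2^{-k-1}\inf\{f(y'):y'\in D,\ R_1\le|y'|\le R_k\}.
$$

The events $L=k>l$ then contribute at most $2^{-l-1}f(y)$ in total. The lemma follows with $R=R_1$, which does not depend on $\eta$. ∎

**Proof of Theorem 1.** Assume (ii). Lemma 9 gives the inequality in (4) with $b=f$. For each of the three shapes of $D$, the support requirement in (4) holds once $\eta$ is small. Lemma 8 with $h=f$ now gives (i), with $\|V\|\le\varepsilon$.

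Assume (i). Since $\Psi f$ is lower semicontinuous, $f=f_*$ almost everywhere. If $D$ has one of the three shapes, Lemma 9 with $M=0$ gives (T). Only the shape for $p=1$ remains to be checked. Suppose $D$ is unbounded above; the other direction is symmetric.

As before, we may assume that the density of $\Psi$ is positive on a bounded open rectangle $I\times(a,b)$ with $0<a<b<1$. Products of $n$ maps from this rectangle form a connected set. Their scales fill $(a^n,b^n)$, and their shifts are bounded by some $M$ independent of $n$.

Fix $y>M$. For large $z\in D$ there is an $n$ with $a^nz<y-M$ and $b^nz>y+M$. So $gz=y$ for one of these products $g$. As $D$ is open, $f(y)\ge\mathsf E f_{G_n}(y)>0$.

Now take any $y$ with $F(-\infty,y)>0$. Since $U_n+V_nX\sim F$ and $V_n\to0$, the law of $U_n$ tends to $F$. Hence $\mathsf P(G_n^{-1}y>M)>0$ for large $n$, and again $f(y)>0$. So $D$ is a half-line or $\mathbb R$. ∎

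**Proof of Theorem 2.** (a) Fix a continuous probability density $\gamma$, compactly supported in the matrices with singular values in $(1/2,1)$. Let $\pi$ be the law of $v/\lambda$ for $v\sim\gamma$. Then $\pi f(y)=\lambda^p\mathsf EK_\gamma(\lambda y,X)$, and only the shell in the definition of $C(\lambda)$ contributes. By (3), $\limsup\pi f/f\le C_\gamma C(\lambda)$. This is less than one for large $\lambda$.

(b) If $p=1$, treat the two sides separately, with $a(t)=e^tf(\pm e^t)$ and $Y=-\log V$. In the spherical case with $p\ge2$, let $a$ be the density of $\log|X|$ and $Y=-\log|V\xi|$, with $\xi$ independent and uniform on the sphere. In both cases $a(\log|y|)$ is a constant multiple of $|y|^pf(y)$, and $Y>0$ has a density. Condition (T) implies

$$
\mathsf E\,a(t+Y)\le a(t)\quad\text{for all large }t.\tag{8}
$$

The converse holds if $p=1$, or if $\pi$ is invariant under left rotations. This proves the assertion about monotone tails.

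Now assume (8), and fix $\kappa>0$. Since $\mathsf Ee^{\kappa Y}>1$, there are $c<1$ and $N$ such that the measure $\mu(dy)=c\,\mathsf P(Y\in dy,\,Y\le N)$ has $\int e^{\kappa y}d\mu=1$. Iterating (8) gives

$$
\int a(t+y)\sum_{n\ge1}\mu^{*n}(dy)\le\frac{c}{1-c}\,a(t).
$$

The renewal measure of an absolutely continuous law on $(0,\infty)$ with finite mean dominates a positive multiple of Lebesgue measure on a half-line (Stone, 1966). Apply this to $e^{\kappa y}\mu(dy)$. It gives $\sum_n\mu^{*n}(dy)\ge c'e^{-\kappa y}dy$ for large $y$. Integrating over $[\log\lambda,\log2\lambda]$ yields $C(\lambda)=O(\lambda^\kappa)$. Since $\kappa$ was arbitrary, $\beta(f)\le0$. ∎

**Proof of Theorem 3.** We choose an increasing sequence $\sigma_j\ge2^j$ recursively. Let $N_j$ be Poisson with mean $\sigma_j^{-j}$ and let $Z$ be standard normal, all independent. Put

$$
X=\Big(1+\sum_j\sigma_j^2N_j\Big)^{1/2}Z .
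$$

This is the convolution of a normal law with a compound Poisson law whose Lévy measure is $\sum_j\sigma_j^{-j}\mathsf N(0,\sigma_j^2)$. So it is infinitely divisible and has all moments.

Write $f=f_j^-+f_j^+$, where $f_j^-$ is the contribution of the event that $N_i=0$ for all $i\ge j$. Then $f_j^-$ is bounded by a symmetric unimodal density that has all moments and depends only on $\sigma_1,\dots,\sigma_{j-1}$. That bound decays faster than any power. So, with $x_j=\sigma_j^{1/2}$, we can choose $\sigma_j$ large enough that $f_j^-(x_j)\le\sigma_j^{-j-2}$.

The event that $N_j=1$ and all other counts vanish gives $f_j^+(x_j)\ge c\,\sigma_j^{-j-1}$, with $c>0$ absolute. Hence $f_j^+(x_j)/f(x_j)\to1$.

Every component of $f_j^+$ has variance at least $\sigma_j^2$. For fixed $u$ and $v\neq0$, the point $y_j=(x_j-u)/v$ is $o(\sigma_j)$, so

$$
f(y_j)\ge e^{-y_j^2/(2\sigma_j^2)}f_j^+(0)\ge(1-o(1))f(x_j).
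$$

Suppose $U+VX\overset d=X$. By continuity of $f$ and Fatou's lemma, $\mathsf E[|V|^{-1}f((x-U)/V)]\le f(x)$ for every $x$. Divide by $f(x)$ at $x=x_j$ and apply Fatou's lemma again, to get $\mathsf E|V|^{-1}\le1$.

Also $\mathsf EX^2=\mathsf EU^2+\mathsf EV^2\,\mathsf EX^2$, so $\mathsf EV^2\le1$. But $v^2+2/|v|\ge3$, with equality only at $|v|=1$. Therefore $|V|=1$, and then $U=0$. ∎

**Proof of Theorem 4.** (a) Let $D$ be the interior of the support, and set $f=0$ off $D$. We verify (4) with $V=sI$ and $b=f$.

For $x\in A$ and small $s$, the point $x'=x/(1-s)$ stays in a compact subset of $D$, on which $f\ge c>0$. By convexity, $x+sX=(1-s)x'+sX$ stays a fixed distance from the complement of $D$. Choose $R$ so that $f(y)\le c/2$ for $|y|\ge R$. For such $y$, log-concavity gives

$$
s^{-p}f\Big(\frac{y-x}{s}\Big)\le s^{-p}f(y)\Big(\frac{f(y)}{f(x')}\Big)^{1/s-1}\le s^{-p}2^{1-1/s}f(y).
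$$

This is at most $f(y)$ for small $s$. Apply Lemma 8 with $h=f$.

(b) Let $|x|\le M$ and $|y|\ge\max(2M,C)$. If the singular values of $v$ lie in $(s/2,s)$ and $s$ is small, then (P) gives $f_{(0,v)}(y-x)\le C's^\delta f(y)$. So (4) holds, with absolutely continuous $\pi$, for $b=\rho f$ and every $\rho>0$.

Let $h\ge cf$ and $\varepsilon\le1/(2C)$. By (P), $\sup_yf_g(y)/f(y)$ is locally bounded on $\mathbb G_\varepsilon$. Choose a measure $\Psi_0$, with a positive density there, that integrates this supremum to at most $c/2$. Then $\Psi_0f$ is continuous by dominated convergence, and $h-\Psi_0f\ge cf/2$. Apply Lemma 8 to $h-\Psi_0f$ with $b=cf/2$, and add $\Psi_0$ to the resulting measure. ∎

**Proof of Theorem 5.** Let $\mathcal C$ be the closed convex hull of $S$. The left side of (2) is a convex, lower semicontinuous function of $t$, so it is at most one on $\mathcal C$. It is strictly convex there, because $\Psi$ charges no hyperplane. It is therefore less than one at every nonextreme point. This proves necessity.

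For sufficiency, let $m=\dim S$, with $m=0$ in the discrete case. Call $s\in S$ *good* if $S$ is a $C^3$ manifold of dimension $m$ near $s$, and some $\eta$ satisfies

$$
\langle\eta,t-s\rangle\le-\min(|t-s|^2,|t-s|)\qquad(t\in S).\tag{9}
$$

*Almost every point is good.* Let $s_0$ be an extreme point near which $S$ is such a manifold, and let $r>0$ be small. The compact convex hull of $\mathcal C\cap\{|t-s_0|=r\}$ omits $s_0$. Separation and convexity give $\eta_0$ with $\langle\eta_0,t-s_0\rangle\le-|t-s_0|$ on $\mathcal C\cap\{|t-s_0|\ge r\}$.

For $\eta$ near $\eta_0$, the maximum of $\langle\eta,\cdot\rangle$ over $S$ is thus attained within distance $r$ of $s_0$. For almost every such $\eta$ the maximizer is unique, by differentiability of the support function. It is also nondegenerate, by Sard's theorem. After rescaling $\eta$, it satisfies (9).

In the discrete case this shows that every point is good. In the definable case we use three facts from van den Dries (1998): a set defined by a first-order formula is definable; $S$ is a $C^3$ manifold outside a set of smaller dimension; and $\dim(\bar E\setminus E)<\dim E$ for nonempty definable $E$. The good set is definable and, by the preceding paragraph, dense in $S$. So its complement is $\nu$-null.

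*Approximation.* Let $s_0$ be good, with vector $\eta_0$. For nearby $s\in S$, let $\eta(s)$ be the component of $\eta_0$ normal to $S$ at $s$. Then (9) holds for $(s,\eta(s))$ up to a uniform positive constant. Near $s_0$ this follows from continuity of the Hessian, and elsewhere from the linear decay in (9). In particular, the good set is open in $S$.

Let $-H(s)$ be the Hessian at $s$ of $\langle\eta(s),\cdot\rangle$ restricted to $S$. For continuous $\varphi\ge0$ supported near $s_0$, Laplace's method gives

$$
\int_S\varphi(s)\Big(\frac{\lambda}{2\pi}\Big)^{m/2}\det H(s)^{1/2}\,e^{\lambda\langle\eta(s),t-s\rangle}\,ds\longrightarrow\varphi(t)\qquad(\lambda\to\infty),
$$

uniformly in $t\in S$. For $m=0$ the integral is a single term. By a partition of unity, every continuous $\varphi\ge0$ with compact support in the good set is a uniform limit on $S$ of Laplace transforms of compactly supported positive measures.

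These measures can be taken absolutely continuous. The uniform law on a small ball about $\eta_0$ has a Laplace transform $\ell$ that is positive and bounded on $S$. Approximate $\varphi/\ell$ and multiply by $\ell$.

*Filling.* Let $h$ be bounded and continuous on $S$, with $\inf h>0$. Approximate $\chi h/2$, where $\chi$ is a cutoff supported in the good set. For a suitable cutoff we obtain a transform $k$ with $\inf(h-k)>0$ and $\int k\,d\nu\ge\frac14\int h\,d\nu$. Start from $h=1$ and repeat. The sum of the measures has Laplace transform one $\nu$-almost everywhere. Multiplying it by $e^{\Lambda(\eta)}$ gives a probability measure that solves (2). ∎

**Proof of Theorem 6.** Write $x_i=\gamma t_i$, where $\gamma=(u,v)\in\mathbb G$ is determined by requiring $(t_1,\dots,t_{p+1})=(0,e_1,\dots,e_{p-1},\pm e_p)$. If the $x_i$ are independent with density $h$, then the sign and $t_{p+2},\dots,t_n$ have joint density

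$$
\int\prod_{i\le n}h(\gamma t_i)\,(\det v)^{n-p-1}\,du\,dv=\int\prod_{i\le n}h_\theta(t_i)\,d\theta,\tag{10}
$$

by the substitution $\theta=\gamma^{-1}$. Transforming the data by an element of $\mathbb G$ multiplies the right side by a factor that does not depend on $h$. Hence $B_n$ is invariant, and $1/B_n$ is the likelihood ratio of $t_{1:n}$.

For $n=p+1$ only the sign is observed. Exchanging two observations reverses it, so it is fair under both models and $B_{p+1}=1$. Under the null, $1/B_n$ is a nonnegative supermartingale for the filtration of the $t_i$. Ville's inequality gives the error bound.

The ratio tends to zero if the two laws of $t_{1:\infty}$ are mutually singular. That sequence determines the sampling distribution up to an element of $\mathbb G$. So it suffices to show that $H=\sum_jq_jF_{g_j}$ is almost surely not of the form $F_\theta$.

Distinct translates of a density are linearly independent, as Fourier transforms show. The $g_j$ are dense in the support of $\Psi$, and $g\mapsto f_g$ is continuous in $L^1$. So the $f_{g_j}$ span an infinite-dimensional space. Write

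$$
H=H_k+\sum_{j\le k}q_j(F_{g_j}-H_k),
$$

where $H_k$ is the normalized remainder. Given $H_k$ and the $g_j$, the vector $(q_1,\dots,q_k)$ has a density.

Almost surely, for some $k$, the differences $F_{g_j}-H_k$ have rank at least $r=p+p^2+1$. On that event choose $r$ smooth compactly supported functions whose integrals against these differences have rank $r$. Their integrals against $H$ then have a conditional density on $\mathbb R^r$. Their integrals against $F_\theta$ form a smooth image of the $(r-1)$-dimensional manifold $\mathbb G$, which is a null set. ∎

**Proof of Theorem 7.** The data are almost surely in general position. We first check that $m_0<\infty$. Split the left side of (10), with $h=f$, according to which $p+1$ of the points $z_i=\gamma t_i$ are closest to the origin. For every other index, $\det v\le C_t|z_i|^p$, so $f(z_i)\det v$ is bounded by (P). The remaining $p+1$ factors have a finite integral, by a linear change of variables. Clearly $m_0>0$ as well.

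*Lower bound.* By right invariance we may replace $\theta$ by $\theta g_1^{-1}$ in $m_1$. This gives

$$
m_1=\int\Lambda_n(\theta)\prod_if_\theta(X_i)\,d\theta,\qquad\Lambda_n(\theta)=\mathsf E\prod_ir(\theta^{-1}X_i),\qquad r=q_1+\sum_{j\ge2}q_j\frac{f_{g_1^{-1}g_j}}{f},
$$

where the expectation is over the Dirichlet process. Thus $1/B_n\ge\inf_\theta\Lambda_n(\theta)$.

Since $g_1$ can be an arbitrarily small contraction, finitely many of the maps $g_1^{-1}g_j$, $j\geq2$, fall in any prescribed nonempty open subsets of $\mathbb G$ with positive probability.

Let $Q$ be a law on the one-point compactification $\mathbb R^p\cup\{\infty\}$, and let $a<\mathrm{KL}(Q\|F)$. We claim that some positive continuous function $\rho$ on this space satisfies

$$
\int\log\rho\,dQ>a,\qquad\mathsf P(r\ge\rho\text{ on }\mathbb R^p)>0.\tag{11}
$$

Suppose first that $Q(\infty)>0$. Given $A>1$, condition (P) shows that $f_g\ge Af$ outside a fixed ball, for all $g$ near $(0,\lambda I)$ with $\lambda$ large. With positive probability, $q_1,q_2>1/3$ and $g_1^{-1}g_2$ is such a map. So we can take $\rho\ge1/3$ with $\rho(\infty)=A/3$. For large $A$ this gives (11).

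Suppose next that $Q(\infty)=0$. The variational formula for relative entropy gives a bounded continuous $\rho_0\ge c>0$ with $\int\rho_0f<1$ and $\int\log\rho_0\,dQ>a$. Cutting off $\rho_0-c$, we may take $\rho=c+\varphi/f$, where $\varphi\ge0$ is continuous with compact support and $c+\int\varphi<1$.

Convolve a slightly larger function than $\varphi$ with a narrow copy of $f$, and take a Riemann sum. This gives a finite mixture $\sum_jw_jf_{\gamma_j}$ that strictly exceeds $\varphi$ on its support and has $c+\sum_jw_j<1$. The strict inequality survives small changes in the $\gamma_j$. With positive probability, $q_1>c$, each $q_{j+1}>w_j$, and each $g_1^{-1}g_{j+1}$ is near $\gamma_j$. This proves (11).

Now work on the almost sure event that the empirical measures $P_n$ converge weakly to $P$. Take any sequence $\theta_n$, and pass to a subsequence along which $Q_n=\theta_n^{-1}P_n$ converges to some $Q$ on the compactification. By (11), $\Lambda_n(\theta_n)\ge c'\exp(n\int\log\rho\,dQ_n)$ with $c'>0$. Hence

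$$
\liminf n^{-1}\log\Lambda_n(\theta_n)\ge\mathrm{KL}(Q\|F).
$$

After passing to a further subsequence, one of three cases holds.

1. The coefficients of $\theta_n^{-1}$ tend to infinity in norm. After normalization they converge to a nonzero affine map, whose zero set is $P$-null. So $Q=\delta_\infty$.
2. The maps $\theta_n^{-1}$ converge to a singular affine map. Then $Q$ is carried by a hyperplane.
3. They converge to some $\theta^{-1}\in\mathbb G$. Then $\mathrm{KL}(Q\|F)=\mathrm{KL}(P\|F_\theta)$.

In every case $\mathrm{KL}(Q\|F)\ge K(P)$. Since the sequence and subsequence were arbitrary, $\liminf(-n^{-1}\log B_n)\ge K(P)$.

If $K(P)=0$, then $\theta_n^{-1}P\to F$ for some sequence $\theta_n$. The same three cases apply and only the third is possible, so $P=F_\theta$.

*Upper bound.* Let $E_n\ge0$ have expectation at most one under every $F_\theta$. By the proof of Theorem 6, $1/B_n$ is such a statistic. If $\mathrm{KL}(P\|F_\theta)<\infty$, then $E_n/\prod_{i\le n}(dP/dF_\theta)(X_i)$ has $P$-expectation at most one. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $n^2$. The strong law then gives $\limsup n^{-1}\log E_n\le\mathrm{KL}(P\|F_\theta)$ almost surely. Taking a minimizing sequence of $\theta$ completes the proof. ∎
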